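\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue,linktocpage=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\bf A Short Proof of the Finite-Width Obstruction\\
in Neural Network Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferko and Mutchler proved that, in $d\geq2$ dimensions, a single-layer
network of width $N<\infty$ cannot reproduce all correlation functions of a
non-trivial Euclidean quantum field theory with cluster decomposition,
whatever the law of its parameters. We give a shorter proof. The spatially
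averaged second-moment matrix of $N+1$ derivatives of the field is singular
for every network draw, while in the field theory it converges to an
invertible matrix. This also shows that the two- and four-point functions
suffice to detect the obstruction at every width.
\end{abstract}

\tableofcontents
\bigskip
\hrule

\section{Introduction}\label{sec:intro}

A Euclidean quantum field theory (QFT) with a positive path integral measure
is a random Schwartz distribution $\phi$. Its correlation functions are the
moments
\begin{align}\label{correlators}
  G^{(n)}(f_1,\ldots,f_n)=\E\left[\phi(f_1)\cdots\phi(f_n)\right],
\end{align}
where the $f_i$ are test functions. Neural network field theory (NN-FT)
\cite{HMS,Halverson} seeks to generate the same moments from an
\emph{architecture} $\phi_\theta$ whose \emph{parameters} $\theta$ are drawn
at random. With countably many parameters this can be done in great
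generality \cite{FHM}. The basic example with finitely many parameters is the
single-layer network of width $N$,
\begin{align}\label{network}
  \phi_\theta(x)=\sum_{i=1}^N w_i\,\sigma_i(a_i\cdot x+b_i),
  \qquad a_i\in\R^d,\quad w_i,b_i\in\R .
\end{align}

The main theorem of Ferko and Mutchler \cite[Theorem 3]{FM} says that, for
$d\geq2$, no such network has the correlation functions of a non-trivial
theory obeying the Osterwalder--Schrader (OS) axioms \cite{OS}, with
clustering taken in its mixing form. The parameters may be dependent and
heavy-tailed.

Their proof has three stages. A zero-one law, applied to a countable family of
events, shows that almost every draw of the QFT has full Fourier support. The
distributional Fourier transform of a neuron is then computed, which confines
each network draw to $N$ lines in momentum space. This distinguishes the two
laws, but not yet their moments. The last stage therefore uses $N+1$ momentum
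regions, each with a countable separating family of test functions, to extract
a $(2N+2)$-point function on which the theories disagree.

We replace all three stages by a comparison of two matrices. Consider the
$N+1$ derivatives $\partial_1^k\partial_2^{N-k}\phi$, for $0\leq k\leq N$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Network.} In each draw these derivatives obey a linear relation
whose coefficients do not depend on position. Their second-moment matrix,
averaged over space, is therefore singular.
\item \textbf{Field theory.} By clustering, the same spatial average converges
in mean square to the ensemble average. The latter is invertible, by
K\"all\'en--Lehmann positivity.
\end{enumerate}
Mean-square convergence of a quadratic observable is a statement about two-
and four-point functions, so these cannot both agree. No separate passage from
laws to moments is needed, and the order $2N+2$ drops to four.

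The ingredients are familiar. Both the use of K\"all\'en--Lehmann positivity
against a linear relation and the idea that clustering makes a single draw
representative of the ensemble appear in \cite{FM}, where the linear relation
is deterministic and arises from fixed features. The differential equation
behind (i) is classical in the theory of ridge functions \cite{DS,Pinkus}; see
\cite{FKF} for differential constraints on more general networks. The
convergence in (ii) is an easy case of von Neumann's ergodic theorem
\cite{vN}, and we include its proof. Sample second moments have been used to
show that signals with random frequencies are not ergodic \cite{BP}. Closest
in spirit is the work of Jejjala and Robinson \cite{JR} on independent cosine
neurons. They constrain the four-point function using the low rank of one
neuron's conditional covariance, and they exhibit a four-point cumulant that
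fails to cluster.

Other finite-width obstructions have different hypotheses. Harvey
\cite{Harvey} rules out reflection positivity for non-trivial invariant
ensembles with finite pointwise variance in $d\geq2$. Failures of reflection
positivity for particular activations in $d=1$ are established in
\cite{Harvey,Hashimoto}. We know of no proof other than that of \cite{FM}
which covers arbitrary parameter laws and activations in $d\geq2$.

Section \ref{sec:qft} states and proves the theorem, with the entire proof
contained in Section \ref{sec:proof}. Section \ref{sec:qm} gives a short,
independent proof of the companion result of \cite{FM} for quantum mechanics.
Section \ref{sec:conclusion} lists some remaining questions.

\section{Single-Layer Field Theories at Finite
\texorpdfstring{$N$}{N}}\label{sec:qft}

Let $\phi$ be a real random element of $\mathcal S'(\R^d)$, and let
$\tau_y\phi$ denote its translate by $y$. Test functions are real, and
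$\widehat f(p)=\int d^dx\,e^{-ip\cdot x}f(x)$. We use the following
properties, all of which are among the hypotheses of \cite[Theorem 3]{FM}.
\begin{enumerate}[label=(\alph*)]
\item\label{hyp:a} \textbf{Regularity and invariance.} The law of $\phi$ is
translation invariant, and $\E[\phi(f)^4]<\infty$ for every test function $f$.
\item\label{hyp:b} \textbf{Clustering.} For all bounded observables $F$ and
$H$,
\begin{align}\label{mixing}
  \Cov\big(F(\phi),H(\tau_y\phi)\big)\longrightarrow0
  \qquad\text{as }|y|\to\infty .
\end{align}
\item\label{hyp:c} \textbf{Non-trivial K\"all\'en--Lehmann form.} For some
non-negative measure $\rho\neq0$,
\begin{align}\label{KL}
  \Var\phi(f)=\int_0^\infty\rho(d\mu^2)\int\frac{d^dp}{(2\pi)^d}\,
  \frac{|\widehat f(p)|^2}{p^2+\mu^2}\, .
\end{align}
\end{enumerate}
If $f\neq0$, the inner integral in (\ref{KL}) is positive for every $\mu$, and
so $\E[\phi(f)^2]>0$. This is our only use of \ref{hyp:c}.

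\begin{theorem}[Four-point obstruction]\label{thm:main}
Let $d\geq2$ and let $\phi$ satisfy \ref{hyp:a}--\ref{hyp:c}. Let
$\phi_\theta$ be a network (\ref{network}) of any finite width, with locally
integrable activations and an arbitrary joint law for its parameters. Then the
two- and four-point functions of $\phi_\theta$ cannot both agree with those of
$\phi$, even on compactly supported test functions.
\end{theorem}

In particular, $\phi_\theta$ cannot reproduce all correlation functions of
$\phi$, which is the assertion of \cite[Theorem 3]{FM}. The polynomial growth
condition imposed there on the activations is not needed, and the fields need
not be centered.

\subsection{Position-Space Analysis}\label{sec:proof}

Fix a unit vector $e\in\R^d$. We first recall why clustering gives a law of
large numbers.

\begin{lemma}\label{lem:lln}
Assume \ref{hyp:a} and \ref{hyp:b}. If $\E[F(\phi)^2]<\infty$, then the
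averages $A_LF=\frac1L\sum_{n=1}^LF(\tau_{ne}\phi)$ converge in mean square to
$\E[F(\phi)]$ as $L\to\infty$.
\end{lemma}

\begin{proof}
By invariance $A_LF$ has mean $\E[F(\phi)]$, so we must show that its variance
tends to zero. For bounded $F$, invariance and (\ref{mixing}) give
\begin{align}
  \Var(A_LF)\leq\frac2L\sum_{n=0}^{L-1}
  \left|\Cov\big(F(\phi),F(\tau_{ne}\phi)\big)\right|\longrightarrow0 .
\end{align}
In general, truncate $F$ to a bounded $F'$ with
$\E[(F(\phi)-F'(\phi))^2]\leq\epsilon^2$. The triangle inequality and
invariance give $\Var(A_LF)^{1/2}\leq\Var(A_LF')^{1/2}+\epsilon$. Let
$L\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $g\in C_c^\infty(\R^d)$ with $\int g=1$. For a distribution $u$, let
$X(u)\in\R^{N+1}$ be the column vector with entries
$X_k(u)=(\partial_1^k\partial_2^{N-k}u)(g)$, for $0\leq k\leq N$. The two
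matrices to be compared are
\begin{align}\label{matrices}
  \Gamma=\E\left[X(\phi)X(\phi)^{\mathsf T}\right],\qquad
  S_L(u)=\frac1L\sum_{n=1}^LX(\tau_{ne}u)\,X(\tau_{ne}u)^{\mathsf T}.
\end{align}
For $c\in\R^{N+1}$ put $q_c(p)=\sum_kc_k\,p_1^kp_2^{N-k}$, so that
\begin{align}\label{pairing}
  c\cdot X(u)=\big(q_c(\partial)u\big)(g)=u\big(q_c(-\partial)g\big).
\end{align}

\emph{$\Gamma$ is positive definite.} Let $c\neq0$. The test function
$f=q_c(-\partial)g$ is non-zero, because $\widehat f(p)=q_c(-ip)\widehat g(p)$
and $\widehat g$ has no zeros near the origin. Hence
$c^{\mathsf T}\Gamma c=\E[\phi(f)^2]>0$. Let $\lambda>0$ be the least
eigenvalue of $\Gamma$.

\emph{$S_L(\phi_\theta)$ is singular.} Fix a draw $\theta$. For each $i$,
choose a non-zero vector $v_i$ in the $(x_1,x_2)$-plane with $v_i\cdot a_i=0$.
The $i$-th neuron is constant along $v_i$, so the distributional derivative
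$v_i\cdot\nabla$ annihilates it. These derivatives commute, and therefore
\begin{align}\label{pde}
  (v_1\cdot\nabla)\cdots(v_N\cdot\nabla)\,\phi_\theta=0 .
\end{align}
A product of non-zero linear forms is non-zero, so after rescaling this
operator is $q_c(\partial)$ for a unit vector $c$. It annihilates every
translate of $\phi_\theta$ as well. Thus $S_L(\phi_\theta)\,c=0$, by
(\ref{pairing}).

\emph{The correlators disagree.} Let $Q_L(u)$ be the sum of the squares of the
entries of $S_L(u)-\Gamma$. For every draw and every $L$, the null vector just
found gives
\begin{align}\label{gap}
  Q_L(\phi_\theta)\geq\big|(S_L(\phi_\theta)-\Gamma)\,c\big|^2
  =|\Gamma c|^2\geq\lambda^2 .
\end{align}
Now $Q_L$ is a fixed polynomial in finitely many smeared fields, with terms of
degree $0$, $2$ and $4$. If the two- and four-point functions agreed, we would
have $\E[Q_L(\phi)]=\E[Q_L(\phi_\theta)]\geq\lambda^2$ for all $L$. But Lemma
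\ref{lem:lln}, applied to each $F=X_jX_k$, gives $\E[Q_L(\phi)]\to0$.
\end{proof}

The null vector $c$ changes from draw to draw, but the bound
$Q_L(\phi_\theta)\geq\lambda^2$ does not mention it. This is why the law of
the parameters plays no role, and why $c$ need not be chosen measurably.

\subsection{Sharpness and Other Architectures}\label{sec:other}

The order four in Theorem \ref{thm:main} cannot be lowered. To see this, take
the single-neuron ensemble of \cite[Section 3.2]{FM}, which builds on
\cite{Halverson}:
\begin{align}
  \phi_\theta(x)=w(a)\cos(a\cdot x+b),\qquad
  w(a)^2=\frac{2}{(2\pi)^d\,(a^2+m^2)\,\nu(a)}\, .
\end{align}
Here $m>0$, the phase $b$ is uniform and independent of $a$, and we give $a$
the density $\nu(a)\propto(1+a^2)^{-d}$. Each $\phi_\theta(f)$ is then a
bounded random variable. Averaging over $b$ removes the odd moments and gives
$\E[\phi_\theta(f)^2]=\frac12\E[w(a)^2|\widehat f(a)|^2]$, which is (\ref{KL})
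with $\rho=\delta_{m^2}$. One neuron thus matches the one-, two- and
three-point functions of the massive free field. Its gradient, however, is
everywhere parallel to $a$, and this is what the $2\times2$ matrix $S_L$
detects.

The architecture entered our proof only through the equation (\ref{pde}), so
the same argument gives a more general statement.

\begin{corollary}\label{cor:pde}
Let $d\geq1$, let $\phi$ satisfy \ref{hyp:a}--\ref{hyp:c}, and fix $r<\infty$.
Suppose that each draw of a random distribution $\phi_\theta$ solves
$q(\partial)\phi_\theta=0$ for some non-zero real polynomial $q$ of degree at
most $r$, which may depend on the draw. Then the two- and four-point functions
of $\phi_\theta$ cannot both agree with those of $\phi$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with
$X_\alpha(u)=(\partial^\alpha u)(g)$ and
$q_c(p)=\sum_\alpha c_\alpha p^\alpha$, where $\alpha$ runs over multi-indices
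with $|\alpha|\leq r$. The assumed equation replaces (\ref{pde}).
\end{proof}

For example, each neuron in (\ref{network}) may be replaced by a subnetwork of
any depth, provided that its output is locally integrable and depends on at
most $d-1$ linear functions of $x$. Such a subnetwork is still constant along
some direction. The corollary also covers cosine networks in $d=1$, which are
annihilated by $\prod_i(\partial^2+a_i^2)$.

\section{Fixed-Feature Quantum Mechanics at Finite
\texorpdfstring{$N$}{N}}\label{sec:qm}

Ferko and Mutchler also treat quantum mechanics on an interval $T=[a,b]$ with
$a<b$. There the K\"all\'en--Lehmann form of the covariance is
\begin{align}\label{KL1}
  \Cov(x_t,x_s)=K(t-s),\qquad K(u)=\int_0^\infty\rho(dm)\,e^{-m|u|},
\end{align}
where $\rho$ is a finite non-negative measure with $\rho((0,\infty))>0$. The
networks have deterministic features $f_k:T\to\R$ and random coefficients
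$\vartheta_k$,
\begin{align}\label{fixed}
  x_t=f_0(t)+\sum_{k=1}^N\vartheta_kf_k(t).
\end{align}
Both of their proofs of the following result \cite[Theorem 1]{FM} rest on a
positivity lemma obtained by Fourier transformation. One can instead use the
well-known cusp of $K$ at the origin, which also serves in \cite{Hashimoto} to
constrain networks with bounded parameters.

\begin{theorem}[Fixed-feature obstruction]\label{thm:qm}
No network (\ref{fixed}) with $N<\infty$ has the covariance (\ref{KL1}).
\end{theorem}

\begin{proof}
The function $K$ is differentiable at every $u\neq0$, since
$me^{-m|u|}\leq1/|u|$ permits differentiation under the integral. It is not
differentiable at $0$, since $(K(0)-K(u))/|u|\to\int m\,\rho(dm)\in(0,\infty]$
by monotone convergence.

Choose distinct interior points $s_0,\ldots,s_N$ of $T$. The $N$ equations
$\sum_jc_jf_k(s_j)=0$, for $1\leq k\leq N$, have a solution $c\neq0$. Then
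$\sum_jc_jx_{s_j}$ is deterministic, so its covariance with $x_t$ vanishes. If
(\ref{KL1}) held, we would have $\sum_jc_jK(t-s_j)=0$ for all $t\in T$. But
this sum fails to be differentiable at any $s_j$ with $c_j\neq0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both obstructions come from a linear relation among $N+1$ measurements of a
width-$N$ network. With fixed features the relation is the same in every draw,
and the two-point function detects it. With random input weights it varies
between draws but is the same at every position, and clustering of the
four-point function detects it.

Two questions remain. The first is quantitative. The bound (\ref{gap}) holds
for every network of width $N$, so estimates on $\lambda$ and on the rate of
clustering would give explicit lower bounds on the error in its correlators.
We have not determined the best dependence on $N$. The second is the
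conjecture of \cite{FM} that a similar obstruction holds for deep networks.
Corollary \ref{cor:pde} does not settle it, because a general deep network
need not satisfy a linear differential equation with constant coefficients.

\end{document}
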